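# Neural wave interference at one cell identifies generic translation-invariant excitatory-inhibitory networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether the circuit that shapes a neuron's tuning can be recovered from the responses of that neuron alone. The setting is a stable, translation-invariant Wilson-Cowan network with any number of cell types, unknown activation functions, and an unknown feedforward filter for each type. Linear tuning does not suffice: a network without recurrent excitation can be tuned exactly like an inhibition-stabilized one. We prove that the lowest-order interference of two weak gratings supplies the missing information, under explicit conditions that hold for almost all parameters. In a chain whose connections and filters have finite support, the linear and two-grating responses of one cell determine all weights, time constants and filters, up to the names and units of the cell types. Uniqueness holds among all such chains with no more types and no longer connections. In an isotropic sheet, connection profiles and filters need only be integrable, with analytic Fourier transforms. There the same responses determine the smallest recurrent circuit that fits them, and the tuning of each unrecorded type up to amplitude. The results concern exact data.

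## 1 Introduction

Our aim is to recover a cortical circuit from its responses under three restrictions.

**Sensory access.** One cell is recorded, and the network is driven only through the visual stimulus.

**Unknown composition.** The number of cell types, their activation functions and their feedforward inputs are not given.

**Weak stimuli.** Only the linear response and its first nonlinear correction are measured.

The question comes from the work of Savel'ev and Gepshtein (2014) and Gepshtein, Pawar, Savel'ev and Albright (2018). They arranged the circuit of Wilson and Cowan (1972) in a chain and showed that interference of neural waves gives it an intrinsic preference for spatial frequency. They related changes of this preference to the balance of excitation and inhibition, and compared the predictions with recordings from area MT. To read such recordings as evidence about circuitry, one needs the converse: the responses must determine the circuit.

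Evidence about the circuit has usually required more access. Inhibition stabilization is tested by perturbing interneurons or by recording synaptic currents (Tsodyks et al., 1997; Ozeki et al., 2009; Sadeh and Clopath, 2020). Correlations can reveal connections among recorded cells (Wakhloo and Mizera, 2026), although unrecorded cells can distort measured interactions (Brinkman et al., 2018).

The closest uniqueness theorems use the entire input-output map. Albertini and Sontag (1993) treated finite recurrent networks with a known activation function. Boyd and Chua (1985) treated feedback systems with a single unknown nonlinearity. Bagherian et al. (2021) treated a feedforward rectifier circuit and observed that nonlinearity can make identification easier. Our networks have infinitely many cells and several unknown nonlinearities, and we use only two terms of the input-output map. These are the terms measured by the sum-of-sinusoids method of Victor and Shapley (1980). Spatial structure is what makes two terms enough, and we use it in two ways.

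The first approach concerns chains (Theorem 1). Two neural waves can add up to the frequency of a third. We show that these resonances reveal the coordinates in which the nonlinearity acts on each component separately. Those coordinates are the cell types. Recovering a medium from nonlinear wave interactions is an idea of Kurylev, Lassas and Uhlmann (2018). Our argument is algebraic, and it borrows linear realization theory (Kalman, 1963) and Poincaré's homological equation (see Arnold, 1983).

The second approach concerns isotropic sheets (Theorem 2). Turning one grating changes the spatial frequency of the interference term while leaving the frequencies of both components fixed. This separates the contributions of the cell types, much as in uniqueness proofs for tensor decompositions (Kruskal, 1977; Dreesen et al., 2015).

## 2 Approach

Consider $n$ cell types, with rates $r_a$ and currents $u_a$ measured from a uniform resting state:

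$$\tau_a\,\partial_t r_a=-r_a+g_a(u_a),\qquad u_a=\sum_b w_{ab}*r_b+i_a. \tag{1}$$

The time constants $\tau_a$ are positive and the functions $g_a$ are smooth. Resting gains are absorbed into the weights and inputs, so that

$$g_a(u)=u+\beta_au^2+O(u^3).$$

The input $i_a$ is the convolution of the stimulus $j$ with a real, finite, causal measure, the *filter* of type $a$. We record $y(t)=c\,r(0,t)$, where $c$ is a real row vector. A single cell corresponds to $c=(1,0,\dots,0)$, but $c$ may also be an unknown mixture.

We study two geometries.

- In a **chain** of range $\rho\ge1$, positions are integers and $(w*r)(l)=\sum_{|m|\le\rho}w(m)r(l+m)$. The filters have bounded support in space and time.
- In a **sheet**, positions lie in $\mathbb R^2$, the weights are integrable functions, and weights and filters are invariant under rotation. Their Fourier transforms are real-analytic in the spatial frequency $\kappa=|k|>0$ and the temporal frequency $\omega$. Exponential decay is sufficient for this.

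Every network is assumed *stable*: without input, solutions of the linearized equations decay exponentially in the supremum norm.

Two changes leave the recording unaffected. We may relabel the types. We may also rescale $r_a$ and $u_a$ by a real $\sigma_a\ne0$, replacing $g_a(u)$ by $\sigma_ag_a(u/\sigma_a)$ and adjusting the weights, filters and $c$. Uniqueness is always understood up to these changes.

A drifting grating has frequency $p=(k,s)$, where $s=i\omega$. Let $W(k)$ and $f(p)$ be the multipliers by which the weights and filters act on $e^{ik\cdot x+st}$. With $\tau=\operatorname{diag}(\tau_a)$, put

$$A=\tau^{-1}(W-1),\qquad R=(s-A)^{-1}\tau^{-1}f,\qquad U=(1+s\tau)R,\qquad Y=c(s-A)^{-1}. \tag{2}$$

Here $R_a$ and $U_a$ are the linear tuning functions of the rate and current of type $a$, and $Y_a$ is the influence of that type on the recording.

By stability and the implicit function theorem, each small bounded continuous stimulus produces a unique small solution of (1) that is bounded for all time. It depends smoothly on the stimulus. Its second-order term solves the linearized equations with source $\beta_a(u_a^{(1)})^2$, where $u^{(1)}$ is the linear current. Define

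$$H_1(p)=cR(p),\qquad H_2(p_1,p_2)=\sum_a\frac{\beta_a}{\tau_a}\,Y_a(p_1+p_2)\,U_a(p_1)\,U_a(p_2). \tag{3}$$

For $j=\varepsilon_1\cos\theta_1+\varepsilon_2\cos\theta_2$, with $\theta_m=k_m\cdot x+\omega_mt+\phi_m$, the coefficient of $\varepsilon_1$ in $y$ is $\operatorname{Re}[H_1(p_1)e^{i\theta_1}]$. The coefficient of $\varepsilon_1\varepsilon_2$ is

$$\operatorname{Re}\left[H_2(p_1,p_2)e^{i(\theta_1+\theta_2)}+H_2(p_1,-p_2)e^{i(\theta_1-\theta_2)}\right].$$

Varying the phases isolates each term. We say that two networks have the *same weak responses* if their functions $H_1$ and $H_2$ agree on nonempty open sets of real frequencies. Primes mark the quantities of the second network.

## 3 Results

### 3.1 Single gratings

We first show why $H_1$ is insufficient. The *canonical chain* of Gepshtein et al. (2018) has $\tau=\operatorname{diag}(\tau_E,1)$ and $f=(\alpha,1-\alpha)^{\mathsf T}$, and we record an excitatory cell, so $c=(1,0)$. With $z=e^{ik}$, its weights are

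$$W=\begin{pmatrix}W_{EE}&-W_{EI}\\ W_{IE}&-W_{II}\end{pmatrix},\qquad W_{ab}=w_{ab}+D_{ab}(z+z^{-1}),\qquad w_{ab},D_{ab}\ge0.$$

Write $K_{ab}=w_{ab}+2D_{ab}$. The chain is *inhibition-stabilized* if $K_{EE}>1$.

**Proposition 1.** *Every canonical chain with $\tau_E\ge1$, $0\le\alpha<1$ and $K_{EI}>0$ has the same $H_1$ as canonical chains with arbitrarily large $K_{EE}$.*

*Proof.* In the linearized equations, use $r_I+\theta r_E$ as the inhibitory variable, with $\theta>0$. This preserves stability, $H_1$ and $W_{EI}$. The other weights become

$$W_{EE}+\theta W_{EI},\qquad W_{II}+\frac{\theta W_{EI}}{\tau_E},\qquad W_{IE}+\theta\Big(W_{II}+1+\frac{W_{EE}-1}{\tau_E}\Big)+\frac{\theta^2W_{EI}}{\tau_E}.$$

All coefficients are nonnegative. The inhibitory input becomes $1-\alpha+\theta\alpha/\tau_E$, and a positive rescaling returns it to $1-\alpha$. The new value of $K_{EE}$ is $K_{EE}+\theta K_{EI}$. ∎

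For example, take $\tau_E=1$, $W_{EE}=0$, $W_{II}=1$ and $W_{EI}=W_{IE}=z+z^{-1}$. This stable chain has no recurrent excitation, yet at every spatial and temporal frequency it is tuned exactly like an inhibition-stabilized chain.

### 3.2 Pairs of gratings

For a chain we write $p=(z,s)$ and $p_1+p_2=(z_1z_2,s_1+s_2)$. The matrix $W(z)=\sum w(m)z^m$ is a Laurent polynomial, and $f$ is holomorphic on $G=\mathbb C^*\times\mathbb C$. Hence the functions in (2) and (3) are meromorphic, and equal weak responses remain equal at all complex frequencies.

A *neural wave* is a solution $xz^le^{\lambda t}$ of the unforced linearized chain, so that $A(z)x=\lambda x$ with $x\neq0$. The wave is *hidden* if $cx=0$. A pair $(c,X)$ is *observable* if the rows $c,cX,\dots,cX^{n-1}$ are independent. Put $A_\pm=\tau^{-1}w(\pm\rho)$.

We call a chain *regular* if it satisfies four conditions.

**[C1]** Every type is nonlinear: $\beta_a\ne0$ for all $a$.

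**[C2]** The longest connections are nondegenerate: $A_+$ and $A_-$ are invertible, and both pairs $(c,A_\pm)$ are observable.

**[C3]** For some $z$, the function $H_1(z,\cdot)$ has $n$ distinct poles.

**[C4]** Every hidden wave interferes visibly with some grating: for each hidden wave, with $p=(z,\lambda)$,

$$\sum_a\frac{\beta_a}{\tau_a}\,Y_a(p+q)\,(W(z)x)_a\,U_a(q)\not\equiv0\quad\text{as a function of }q\in G.$$

Section 3.6 shows that almost every chain is regular.

**Theorem 1.** *Consider a regular chain with $n$ types and range $\rho$. Let a second chain, not assumed regular, have $n'\le n$ types, range at most $\rho$, and the same weak responses. Then $n'=n$, and after relabeling and rescaling the second chain,*

$$\tau'=\tau,\qquad w'=w,\qquad f'=f,\qquad c'=c,\qquad\beta'=\beta.$$

*If the two recordings also agree for all sufficiently weak stimuli, then $g_a'$ and $g_a$ have the same Taylor series at $0$.*

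The proof occupies the next three sections.

### 3.3 Hidden waves

We use the following rule for extracting poles. Let $X(z)$ be a holomorphic matrix on $\mathbb C^*$, and let $v=\sum_mv_m(z)s^m$ be a holomorphic vector on $G$. Then $\bar v=\sum_mX^mv_m$ is holomorphic on $\mathbb C^*$. Since $s-X$ divides $s^m-X^m$,

$$(s-X)^{-1}v=(s-X)^{-1}\bar v+(\text{a function holomorphic on }G). \tag{4}$$

Apply this with $X=A$ and $v=\tau^{-1}f$, and denote the resulting $\bar v$ by $h(z)$. Let $O(z)$ have rows $cA^m$ and let $C(z)$ have columns $A^mh$, for $0\le m<n$.

Call $z$ *ordinary* if $A(z)$ has simple eigenvalues and both $O(z)$ and $C(z)$ are invertible. The point in [C3] is ordinary, so all but countably many points are. At an ordinary point, the residues of $R(z,\cdot)$ form a basis of eigenvectors of $A(z)$. In particular, no $U_a$ vanishes identically. Neither does any $Y_a$, because $O$ is invertible there. Let $Z\subset\mathbb C^*$ be the finite set of zeros of $\det O$.

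**Lemma 1.** *We have $n'=n$, and there is a constant, real, invertible matrix $T$ such that*

$$AT=TA',\qquad cT=c',\qquad Th'=h. \tag{5}$$

*Proof.* By (4), equality of the functions $H_1$ gives $c(s-A)^{-1}h=c'(s-A')^{-1}h'$. Form $O'$ and $C'$ with the same exponents $0\le m<n$. Expansion in $1/s$ gives

$$OC=O'C',\qquad OAC=O'A'C'.$$

At ordinary points $OC$ has rank $n$, so $n'=n$. The matrix $T(z)=O^{-1}O'=C\,C'^{-1}$ is rational in $z$, is invertible at ordinary points, and satisfies (5). We must show that it is constant.

Suppose that $T$ has a pole at $\zeta\in\mathbb C^*$, with leading Laurent coefficient $T_*\neq0$. By (5), the range of $T_*$ is invariant under $A(\zeta)$ and is annihilated by $c$. It therefore contains the vector $x$ of a hidden wave, with some eigenvalue $\lambda$.

Fix $q=(z_2,s_2)$ and write $H_2(p,q)=\Phi(p)R(p)$, where the row $\Phi$ has entries

$$\Phi_a(p)=\frac{\beta_a}{\tau_a}(1+\tau_as)\,Y_a(p+q)\,U_a(q).$$

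Take a circle in the $s$-plane that encloses the common spectrum of $A(z)$ and $A'(z)$ for $z$ near $\zeta$. If $|s_2|$ is large, $\Phi$ and $\Phi'$ are holomorphic on and inside this circle for such $z$. Thus

$$\Psi(z)=\frac1{2\pi i}\oint\Phi(z,s)(s-A(z))^{-1}\,ds$$

and its counterpart $\Psi'$ are holomorphic near $\zeta$. By (4),

$$\frac1{2\pi i}\oint s^mH_2(p,q)\,ds=\Psi A^mh.$$

Equality of the functions $H_2$ therefore gives $\Psi C=\Psi'C'$, that is, $\Psi T=\Psi'$. It follows that $\Psi(\zeta)T_*=0$, and so

$$\Phi(\zeta,\lambda)x=\Psi(\zeta)x=0.$$

This holds for an open set of $q$. Since $(1+\lambda\tau)x=W(\zeta)x$, it contradicts [C4]. Hence $T$ has no poles in $\mathbb C^*$.

Now divide row $m$ of both $O$ and $O'$ by $z^{m\rho}$, which does not change $T$. As $z\to\infty$, the first matrix has an invertible limit by [C2], and the second stays bounded. So $T$ is bounded at infinity. The same argument with $A_-$ bounds it at zero. By Liouville's theorem $T$ is constant, and it is real because $O$ and $O'$ are real for real $z$. ∎

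The two circuits now differ by one linear change of variables, as in Proposition 1. Next we show that this change cannot mix cell types.

### 3.4 Resonant triads

For $m=0,1,2$, define linear maps $B_m:\mathbb C^n\otimes\mathbb C^n\to\mathbb C^n$ by

$$B_m(x\otimes\hat x)_a=\beta_a\tau_a^{m-1}x_a\hat x_a.$$

With $B(s_1,s_2)=B_0+(s_1+s_2)B_1+s_1s_2B_2$, formula (3) becomes

$$H_2=Y(p_1+p_2)\,B(s_1,s_2)\big(R(p_1)\otimes R(p_2)\big).$$

By Lemma 1, $Y'=YT$. So $H_2'$ has the same form with the same $Y$, but with $B_m$ and $R$ replaced by

$$\tilde B_m=TB_m'(T^{-1}\otimes T^{-1}),\qquad TR'=R+\eta.$$

Here $\eta$ is holomorphic on $G$, by (4) and (5). Put $F_m=B_m-\tilde B_m$, and form $F(s_1,s_2)$ and $\tilde B(s_1,s_2)$ in the same way as $B(s_1,s_2)$.

Let $z_1$ be ordinary, let $\lambda$ be an eigenvalue of $A(z_1)$, and let $x$ be the residue of $R(z_1,\cdot)$ at $\lambda$. Taking the residue of $H_2-H_2'$ at $s_1=\lambda$ gives

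$$Y(z_1z_2,\lambda+s_2)\Big[F(\lambda,s_2)\big(x\otimes R(p_2)\big)-\tilde B(\lambda,s_2)\big(x\otimes\eta(p_2)\big)\Big]=0. \tag{6}$$

Set $z_3=z_1z_2$ and define

$$X_1=A(z_1)\otimes1,\qquad X_2=1\otimes A(z_2),\qquad X_3=A(z_3),$$

$$\Delta=F_0+F_1(X_1+X_2)+F_2X_1X_2,\qquad L(P)=X_3P-P(X_1+X_2).$$

The operator $L$ acts on $n\times n^2$ matrices. It is singular exactly at the *resonant triads*, where eigenvalues of $A(z_1)$ and $A(z_2)$ add up to an eigenvalue of $A(z_3)$.

Use $z_1$ and $z_3$ as independent variables. As a Laurent polynomial in $z_1$, the matrix $X_1+X_2$ has extreme terms $z_1^{\rho}M_+$ and $z_1^{-\rho}M_-$, where

$$M_\pm=A_\pm\otimes1+z_3^{\mp\rho}\,1\otimes A_\mp.$$

By [C2], both matrices are invertible over the rational functions of $z_3$. This has two consequences. First, the equation $L(P)=\Delta$ has a unique rational solution $P$. Second:

**Degree rule.** Applied to a nonzero Laurent polynomial in $z_1$ with coefficients rational in $z_3$, the operator $L$ raises the highest power by exactly $\rho$ and lowers the lowest power by exactly $\rho$.

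The solution $P$ could have poles at the resonant triads. Equality of the responses excludes them.

**Lemma 2.** *$P$ is a Laurent polynomial in $z_1$ and $z_3$.*

*Proof.* Take ordinary $z_1,z_2$ at which $L$ is invertible. Let $\hat x$ be the residue of $R(z_2,\cdot)$ at an eigenvalue $\hat\lambda$. The equation for $P$ gives

$$(X_3-\lambda-\hat\lambda)\,P(x\otimes\hat x)=F(\lambda,\hat\lambda)(x\otimes\hat x).$$

The residue of (6) at $s_2=\hat\lambda$ therefore says that $cP(x\otimes\hat x)=0$. These products form a basis, so $cP=0$ identically. The recursion

$$cX_3^{m+1}P=cX_3^m\Delta+(cX_3^mP)(X_1+X_2) \tag{7}$$

now shows that $O(z_3)P$ is a Laurent polynomial. Thus $P=\sum_mP_m(z_3)z_1^m$ is a finite sum, and the poles of each $P_m$ in $\mathbb C^*$ lie in $Z$.

To remove these poles, fix an ordinary $z_1$ such that $\zeta/z_1$ is ordinary for every $\zeta\in Z$. All but countably many $z_1$ qualify. With $\lambda$ and $x$ as in (6), define $n\times n$ matrices

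$$Q(z_2)=P(x\otimes\cdot),\qquad\Delta_x(z_2)=\Delta(x\otimes\cdot).$$

They satisfy $cQ=0$ and

$$\Delta_x=(X_3-\lambda)Q-QA(z_2)=Q\big(s_2-A(z_2)\big)-(\lambda+s_2-X_3)Q. \tag{8}$$

By (4) and the identity $s(s-A)^{-1}=1+A(s-A)^{-1}$, the bracket in (6) equals

$$\Delta_x\big(s_2-A(z_2)\big)^{-1}h(z_2)+v(p_2),$$

with $v$ holomorphic on $G$. Substituting (8) and using $cQ=0$ reduces (6) to

$$c(s_2+\lambda-X_3)^{-1}\big[Qh+v(z_2,s_2)\big]=0.$$

Apply (4) with $X=X_3-\lambda$. The rational part must vanish, and expansion in $1/s_2$ gives $O(z_3)(Qh+\bar v)=0$. Hence $Qh=-\bar v$ extends holomorphically to all $z_2\in\mathbb C^*$.

By (8) and induction, so does each $QA(z_2)^mh$, and therefore so does $QC(z_2)$. The only possible poles of $Q$ are the points $\zeta/z_1$, and $C$ is invertible there. So $Q$ has no poles.

Since $x$ runs through a basis, $\sum_mP_m(z_3)z_1^m$ has no poles in $z_3\in\mathbb C^*$. This is true for infinitely many $z_1$, so it is true for each $P_m$. ∎

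**Lemma 3.** *$F_2=0$ and $F_1=0$.*

*Proof.* The highest power of $z_1$ in $\Delta$ is at most $2\rho$, and the coefficient of $z_1^{2\rho}$ is $z_3^{-\rho}F_2(A_+\otimes A_-)$. By the degree rule, the highest power in $P$ is at most $\rho$. Comparing coefficients of $z_1^{2\rho}$ gives

$$P_\rho(z_3)=-F_2(A_+\otimes A_-)\big(z_3^\rho A_+\otimes1+1\otimes A_-\big)^{-1}.$$

This function is bounded at zero and tends to zero at infinity. By Lemma 2 it has no poles in between, so it vanishes. Hence $F_2=0$.

It follows that $L(P+F_1)=F_0+A(z_3)F_1$. The right side does not depend on $z_1$, so the degree rule forces $P+F_1=0$. Then $F_0+A(z_3)F_1=0$. Its coefficient of $z_3^\rho$ is $A_+F_1$, so $F_1=0$. ∎

We can now identify the circuit. The equation $F_1=0$ says that $B_1(Tx\otimes T\hat x)=TB_1'(x\otimes\hat x)$. For two different coordinate vectors the right side is zero. By [C1], different columns of $T$ then have disjoint supports. There are $n$ nonzero columns, so each has exactly one nonzero entry.

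Thus $T$ is a relabeling combined with a rescaling. After applying it to the second chain we have $T=1$, $A'=A$ and $c'=c$. Now $F_1=0$ gives $\beta'=\beta$, and $F_2=0$ gives $\tau'=\tau$. Finally, $W'=1+\tau'A'=W$.

### 3.5 Feedforward inputs and higher orders

One lemma gives both remaining conclusions of Theorem 1.

**Lemma 4.** *There is a nonempty open set of $q\in G$ with the following property. Suppose that a constant $n\times n$ matrix $E$ satisfies $Y(p+q)\,E\,W(z)x=0$ for every neural wave with ordinary $z$ at which this expression is defined, where $p=(z,\lambda)$. Then $E=0$.*

*Proof.* Write $q=(z_2,s_2)$ and consider the equation

$$\big(A(zz_2)-s_2\big)Q-QA(z)=EW(z). \tag{9}$$

The operator on the left is a Laurent polynomial in $z$, with extreme coefficients $Q\mapsto z_2^{\pm\rho}A_\pm Q-QA_\pm$. These are invertible for all but finitely many $z_2$. Let $z_2$ range over a closed disc in $\mathbb C^*$ that avoids the exceptions, and take $|s_2|$ large.

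Equation (9) has a unique rational solution $Q(z)$. For generic $z$ and each eigenvector $x$,

$$cQx=-Y(p+q)\,E\,W(z)x=0.$$

So $cQ=0$. As in (7), $O(zz_2)Q$ is then a Laurent polynomial, and $Q$ can have poles in $\mathbb C^*$ only at points of $Z/z_2$. At those points the operator in (9) is invertible, because $|s_2|$ is large. Thus $Q$ is a Laurent polynomial.

The powers of $z$ in $EW(z)$ lie between $-\rho$ and $\rho$. Since the extreme coefficients of the operator are invertible, $Q$ must be constant. The coefficient of $z^\rho$ in (9) gives $\|E\|\le\mathrm{const}\,\|Q\|$, because $w(\rho)$ is invertible. The constant term then gives $|s_2|\,\|Q\|\le\mathrm{const}\,\|Q\|$. These constants do not depend on $E$ or $q$. For large $|s_2|$ we obtain $Q=0$ and $E=0$. ∎

Since now $\tilde B=B$, equation (6) is the hypothesis of Lemma 4 with $q=p_2$ and

$$E=\operatorname{diag}\big(\beta_a(1+\tau_as_2)\,\eta_a(p_2)/\tau_a\big).$$

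So $\eta$ vanishes on an open set, and hence everywhere. Therefore $R'=R$ and $f'=f$.

Suppose next that the recordings agree for all weak stimuli. Assume that the Taylor coefficients of $g_a$ and $g_a'$ agree below order $m\ge3$, and let $\delta_a$ be their difference at order $m$. The order-$m$ responses differ only through the source $\delta_a(u_a^{(1)})^m$. By polarization,

$$\sum_a\frac{\delta_a}{\tau_a}\,Y_a(p_1+\dots+p_m)\,U_a(p_1)\cdots U_a(p_m)=0.$$

Take residues in $s_1$ and apply Lemma 4 with $q=p_2+\dots+p_m$. It gives $\delta_aU_a(p_2)\cdots U_a(p_m)=0$ on an open set, so $\delta_a=0$. Induction on $m$ completes the proof of Theorem 1. ∎

### 3.6 Typical chains and the canonical circuit

**Proposition 2.** *Fix $\tau$, $c\ne0$, a filter $f\not\equiv0$, and a set of permitted offsets in $[-\rho,\rho]$ that contains $0$ and $\pm\rho$. For almost all weights, conditions [C1]–[C4] hold for almost all $\beta$. This remains true under the constraint $w(-m)=w(m)$.*

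*Proof.* Conditions [C1] and [C2] fail only on proper algebraic sets.

For [C3], fix $z_0>0$ with $f(z_0,\cdot)\not\equiv0$. By varying $w(0)$, we can make $A(z_0)$ any real matrix. The product of its discriminant with $\det O\det C$ is analytic in this matrix, so one example with $n$ poles suffices. Choose distinct real eigenvalues $\lambda_i$ with $f(z_0,\lambda_i)\ne0$. For a generic basis of eigenvectors $x_i$, with dual rows $y_i$, all the residues $(cx_i)\big(y_i\tau^{-1}f(z_0,\lambda_i)\big)$ are nonzero.

For [C4], recall that complex $n\times(n-1)$ matrices of nullity at least $1$ have codimension $2$, and those of nullity at least $2$ have codimension $6$. Consider the matrices $W$ such that either $W$ has a null vector in $\ker c$, or $W-1-\lambda\tau$ has two independent null vectors in $\ker c$ for some $\lambda$. They form a constructible set of codimension at least $2$.

For each $z$, the linear map from complex weights to $W(z)$ is onto. The weights for which $W(z)$ meets this set at some $z\in\mathbb C^*$ therefore lie in a proper algebraic set, whose real points have measure zero.

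For the remaining weights that satisfy [C3], hidden waves occur only over the finite set $Z$. Up to scale there are finitely many, and each has $W(z)x\ne0$. The sum in [C4] is linear in $\beta$. It is nonzero when $\beta$ is the $a$-th coordinate vector and $(W(z)x)_a\ne0$. So $\beta$ need only avoid finitely many proper subspaces. ∎

Stability and strict sign constraints define open sets of weights. Almost every stable chain that obeys Dale's law is therefore regular.

The result also covers anisotropic lattices of any dimension. Suppose that weights and filters are supported on a known finite set of offsets $\Lambda=-\Lambda$, containing $0$ and at least one other point. Choose a primitive integer vector $\nu$ such that $l\mapsto\nu\cdot l$ is injective on $\Lambda$. Stimuli that depend on position only through $\nu\cdot l$ reduce the lattice to a chain with the same weights and filters. Theorem 1 and Proposition 2 apply to that chain.

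For the canonical chain the conditions become elementary. Here $\det(1-W)$ is a polynomial in $z+z^{-1}$ with quadratic coefficient $\mu=D_{EI}D_{IE}-D_{EE}D_{II}$. Gepshtein et al. (2018) obtain damped spatial oscillations when $\mu\ne0$ and this quadratic has no real root ($d>0$ in their notation). We call this the *wave regime*.

**Corollary 1.** *Consider a canonical chain in the wave regime, with*

$$\alpha\ne1,\qquad\beta_E\beta_I\ne0,\qquad D_{EI}\ne0,\qquad K_{EI}D_{II}\ne K_{II}D_{EI}.$$

*Every canonical chain with the same weak responses has the same eight weights and the same $\tau_E,\alpha,\beta_E,\beta_I$. In particular, these responses decide whether the chain is inhibition-stabilized.*

*Proof.* Condition [C1] is assumed, and [C2] reduces to $\mu\ne0$ and $D_{EI}\ne0$.

Since $\det O\not\equiv0$, condition [C3] can fail in only two ways: $\tau^{-1}f$ is an eigenvector of every $A(z)$, or every $A(z)$ has a double eigenvalue. In either case both eigenvalues are real affine functions of $z+z^{-1}$. Their product is $\det(1-W)/\tau_E$, which contradicts the wave regime.

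A hidden wave has $x=(0,1)^{\mathsf T}$ and $W_{EI}(z)=0$. The last hypothesis gives $W_{II}(z)\ne0$ there, so the sum in [C4] has exactly one nonzero term.

Theorem 1 now applies. The common readout fixes the labels and the excitatory scale. The form of $f$ then fixes $\alpha$ and, since $\alpha\neq1$, the inhibitory scale. ∎

### 3.7 Variation of the angle between gratings

In a sheet, the filters may have unlimited extent and duration. The linear tuning of a cell can then be reproduced with no recurrent connections at all: take a single type with the same time constant and use that cell's $U_a$ as its filter. Interference nevertheless recovers the recurrent circuit, under three conditions.

**[S1]** $\beta_a\ne0$ for all $a$.

**[S2]** For some $\kappa_0$, the pair $(c,A(\kappa_0))$ is observable. Equivalently, the functions $Y_a(\kappa_0,\cdot)$ are linearly independent.

**[S3]** For some $\omega_0$, the functions $U_a(\cdot,\omega_0)$ are linearly independent.

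**Theorem 2.** *Consider a sheet with $n$ types that satisfies [S1]–[S3]. Let any second sheet with $n'\le n$ types have the same weak responses. Then $n'=n$, and after relabeling and rescaling the second sheet,*

$$\tau'=\tau,\qquad w'=w,\qquad c'=c,\qquad U_a'=\gamma_aU_a,\qquad\beta_a'=\beta_a/\gamma_a^2.$$

*The constants $\gamma_a$ are real and nonzero, and $\gamma_a=1$ whenever $c_a\ne0$. Conversely, every such choice of constants is realized by a sheet with the same weak responses.*

*Proof.* Put $V=\operatorname{diag}(\beta_aY_a/\tau_a)$, so that

$$H_2=U(\kappa_1,\omega_1)^{\mathsf T}\,V(\kappa_3,\omega_1+\omega_2)\,U(\kappa_2,\omega_2), \tag{10}$$

where $(\kappa_1,\kappa_2,\kappa_3)=(|k_1|,|k_2|,|k_1+k_2|)$. Near a pair of nonparallel gratings these three lengths vary independently. By analyticity, the right side of (10) is the same for both sheets at all positive $\kappa_1,\kappa_2,\kappa_3$ and all real $\omega_1,\omega_2$.

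By [S3], we can sample $U(\cdot,\omega)$ at $n$ fixed spatial frequencies so that the matrix $\mathbf U(\omega)$ with these columns is invertible on an open interval $\mathcal I$. Sample $U'$ at the same frequencies and set $M=\mathbf U'\mathbf U^{-1}$. Then

$$V(\kappa,\omega_1+\omega_2)=M(\omega_1)^{\mathsf T}\,V'(\kappa,\omega_1+\omega_2)\,M(\omega_2),\qquad\omega_1,\omega_2\in\mathcal I. \tag{11}$$

By [S1] and [S2], the entries $V_a(\kappa_0,\cdot)$ are linearly independent rational functions. So $V(\kappa_0,\omega)$ is invertible for all but finitely many $\omega$. Hence $n'=n$, and $M$ is invertible throughout $\mathcal I$.

We first show that $M$ is constant. Put $N=M^{-1}\,dM/d\omega$, set $\kappa=\kappa_0$, and apply $\partial_{\omega_1}-\partial_{\omega_2}$ to (11). This gives

$$N_{ba}(\omega_1)\,V_b(\omega_1+\omega_2)=V_a(\omega_1+\omega_2)\,N_{ab}(\omega_2). \tag{12}$$

Suppose that $N_{ab}(\omega_2)\ne0$ for some $a\ne b$. Comparing two nearby values of $\omega_2$ shows that a nonzero translation multiplies the rational function $V_a/V_b$ by a constant. Its behavior at infinity makes that constant $1$. A periodic rational function is constant, which contradicts independence. Thus $N$ is diagonal, and (12) with $a=b$ shows that it is constant.

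So $M(\omega)=M_0e^{\omega N}$, and (11) becomes $M_0^{\mathsf T}V'M_0=e^{-\omega N}V$. Both $V$ and $V'$ are rational in $\omega$, which forces $N=0$.

Now $V'=M^{-\mathsf T}VM^{-1}$ for all $\kappa$ and $\omega$. Since $V'$ is diagonal,

$$\sum_a(M^{-1})_{ab}(M^{-1})_{ae}\,V_a=0\qquad(b\ne e).$$

By independence, each row of $M^{-1}$ has exactly one nonzero entry. After relabeling, $M$ is diagonal.

In (10), keep $(\kappa_1,\omega_1)$ arbitrary, let $\kappa_2$ run through the sampled frequencies, and choose $\omega_2\in\mathcal I$ with $V(\kappa_0,\omega_1+\omega_2)$ invertible. This gives $U'=MU$ everywhere. The matrix $M$ is real, because changing the sign of $\omega$ conjugates both $U$ and $U'$.

Each $Y_a'$ is now a real nonzero multiple of $Y_a$. Rescale the second sheet so that $Y'=Y$, and call the new diagonal entries of $M$ the $\gamma_a$. Letting $\omega\to\infty$ gives $c'=c$, and then $Y(A-A')=0$. Hence $A'(\kappa)=A(\kappa)$ wherever $(c,A(\kappa))$ is observable, and by analyticity everywhere.

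The weights are integrable, so $A(\kappa)\to-\tau^{-1}$ as $\kappa\to\infty$. It follows that $\tau'=\tau$, $w'=w$ and $\beta_a'=\beta_a/\gamma_a^2$. Equality of the linear responses reads

$$\sum_a\frac{c_a(\gamma_a-1)}{1+i\omega\tau_a}\,U_a(\kappa,\omega)=0,$$

and [S3] gives $c_a(\gamma_a-1)=0$.

For the converse, keep $\tau,w,c$, and take $\beta_a'=\beta_a/\gamma_a^2$ and

$$f'=\big(1-W(1+i\omega\tau)^{-1}\big)\operatorname{diag}(\gamma_a)\,U.$$

By stability, $U$ is the transform of a finite causal measure, so $f'$ is an admissible filter. It gives $U_a'=\gamma_aU_a$, and (3) is unchanged. ∎

**Proposition 3.** *Fix $\tau$, $c\ne0$, $f\not\equiv0$ and nonzero admissible connection profiles with transforms $\varphi_{ab}$. Let $W_{ab}=J_{ab}\varphi_{ab}$. Then [S2] and [S3] hold for almost all strengths $J_{ab}$.*

*Proof.* At a frequency where no $\varphi_{ab}$ vanishes, $A$ ranges over all real matrices. This gives [S2].

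The determinant of $n$ samples of $U$ is rational in $J$, so for [S3] one example suffices. Choose a type $e$ and a frequency $\omega_0$ with $f_e(\cdot,\omega_0)\not\equiv0$. Let $J$ vanish outside column $e$ and the diagonal, and set $J_{ee}=0$. Then $U_e=f_e$, and for $a\ne e$,

$$U_a=\frac{\tilde f_a}{1-J_{aa}\varphi_{aa}/(1+i\omega_0\tau_a)},\qquad\tilde f_a=f_a+\frac{J_{ae}\varphi_{ae}f_e}{1+i\omega_0\tau_e}.$$

Choose $J_{ae}$ so that $\tilde f_a\not\equiv0$. As $J_{aa}$ varies near zero, the functions $U_a$ span an infinite-dimensional space. Indeed, their derivatives in $J_{aa}$ at zero are nonzero multiples of $\tilde f_a\varphi_{aa}^m$, and $\varphi_{aa}$ is analytic and nonconstant. We can therefore choose each $U_a$ in turn outside the span of the preceding ones. ∎

### 3.8 Finitely many stimuli

Sontag (2002) proved the following. Let a real-analytic scalar response depend on a parameter in an open subset of $\mathbb R^m$ and on an experiment in a connected open subset of a Euclidean space. Then almost every set of $2m+1$ experiments distinguishes every two parameters that some experiment distinguishes.

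**Corollary 2.** *Consider a family of chains or sheets indexed by an open subset of $\mathbb R^m$, with $H_1$ and $H_2$ jointly real-analytic in the parameters and frequencies. For almost every choice of $2m+1$ pairs of gratings, two members that agree in $H_1(p_1)$ and $H_2(p_1,p_2)$ at those pairs have the same weak responses.*

*Proof.* Let an experiment consist of a pair of gratings and a real linear combination of the real and imaginary parts of $H_1(p_1)$ and $H_2(p_1,p_2)$. Apply Sontag's theorem and then Fubini's theorem. ∎

The weak responses of a canonical chain depend on twelve parameters. Almost any 25 pairs of gratings therefore identify every chain covered by Corollary 1.

## 4 Discussion

**Interference as a measurement.** Gepshtein et al. (2018) used neural waves to predict tuning from connectivity. For regular chains, and for sheets satisfying [S1]–[S3], the inference also runs backward. Linear responses leave the unrecorded variables free to mix with one another and with the recorded cell. Each cell applies its nonlinearity to its own current, and the interference of two gratings detects this.

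**Balance of excitation and inhibition.** Rescaling preserves the weights within each type. Under Dale's law, the data therefore show whether each type that connects to its own kind is excitatory or inhibitory. If all types do so, the excitatory subnetwork is determined up to diagonal similarity, and so is its stability. Under the hypotheses of either theorem, inhibition stabilization can then be decided without recording or perturbing an interneuron.

**Intrinsic and inherited tuning.** In a sheet, any linear tuning function of a cell can be attributed to its feedforward input. Theorem 2 shows that the recurrent connections are fixed once interference is measured. It also describes exactly what the weak responses leave open: one amplitude for each unrecorded type.

**Limits.** The theorems assume translation invariance, first-order rate dynamics, linear feedforward filters and nonzero curvature at rest. They identify the smallest network consistent with the data, since one can always add cells that never influence the recording. Condition [C2] excludes chains in which some type has only shorter connections. Theorem 2 allows different ranges but requires isotropy. We have not bounded the effect of noise, so the recording time needed in practice remains open.
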